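# Level Set Teleportation: Optimal Rates at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set teleportation moves an iterate to a point of largest gradient norm in its sub-level set before taking a gradient step. Its known speed-ups come from a link to Newton's method and require strong convexity or a stable Hessian. We show that teleportation matches tensor methods of every order at once, and we determine its optimal rates. For any coercive function with a bounded derivative of order $p+1$, convex or not, gradient descent with $K$ teleportations approaches the *global* minimum at the rate $O(K^{-p})$. On polynomials it converges linearly, at a rate that depends only on the degree. For convex functions, adding momentum gives the rate $O(K^{-(3p+1)/2})$. One parameter-free algorithm attains all of these rates, and it only needs to maximize the gradient norm up to a constant factor. We prove that both exponents are optimal for all randomized algorithms, even those with exact teleportation and derivatives of every order.

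## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be a smooth function that we wish to minimize. If its Hessian is bounded by $L$, a step of gradient descent (GD) with step-size $1/L$ lowers $f$ by at least $\|\nabla f(w)\|^2/2L$. Teleportation makes this guarantee as large as possible by first replacing $w$ with
$$
w^+\in\arg\max\{\|\nabla f(w')\| : f(w')\le f(w)\}.\tag{1}
$$
The basic question is how much faster optimization becomes with an oracle for (1).

Existing answers rest on the optimality conditions for (1). These make $\nabla f(w^+)$ an eigenvector of the Hessian, so the next gradient step is a scaled Newton step (Zhao et al., 2022). This gives fast local convergence under strong convexity (Zhao et al., 2024) and a global linear rate for convex functions with stable Hessians (Mishkin et al., 2025). For general convex functions, Mishkin et al. obtain only the $O(1/K)$ rate of ordinary GD. They observe clear gains on non-convex problems, where no faster rate was known.

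We answer the question using a different property of (1). The optimal value bounds the gradient on the whole sub-level set. For a highly smooth function, that bound forces the curvature to be small slightly deeper inside the set. Teleportation therefore produces large gradients and large step-sizes together. The argument needs no convexity, and it applies at every order of smoothness.

Write $M_p$ for a bound on the derivative of order $p+1$, and $D$ for the distance from the initial point to a global minimizer. Our contributions are as follows, omitting constants that depend on $p$ and an additive logarithmic term.

- For non-convex $f$, GD with teleportation and Armijo line-search finds a global $\epsilon$-minimizer after $O((M_pD^{p+1}/\epsilon)^{1/p})$ teleportations. It converges linearly on every coercive real-analytic function.
- For convex $f$, momentum lowers this count to $O((M_pD^{p+1}/\epsilon)^{2/(3p+1)})$, which is the optimal complexity of $p$-th order tensor methods. The algorithm does not know $p$.
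- Both counts are optimal among all algorithms with a teleportation oracle. In particular, when only the gradient is Lipschitz, no use of teleportation improves on Nesterov's rate.
- Maximizing the gradient norm only up to a factor $\alpha$ multiplies the counts by at most $\alpha^2$. This is sharp for non-convex $f$. For convex $f$ with Lipschitz Hessian, approximate KKT points of (1) already give the rate $\tilde O(K^{-3})$.

As in earlier work, we count calls to the oracle. Section 3.1 discusses the cost of a call.

### 1.1 Additional Related Work

**Teleportation.** Armenta et al. (2023) use parameter symmetries to move neural networks along level sets, and Zhao et al. (2022) choose the symmetry that maximizes the gradient norm. For non-convex functions, Zhao et al. (2024) show that the usual stationarity rate holds uniformly over the points reachable by teleportation. Mishkin et al. (2025) study the sub-level set formulation (1) and give a solver that converges to its KKT points.

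**High-Order Methods.** Methods that minimize $p$-th order Taylor models find stationary points in $O(\epsilon^{-(p+1)/p})$ steps (Birgin et al., 2017). For convex functions, their optimal rate is $K^{-(3p+1)/2}$ (Monteiro and Svaiter, 2013; Gasnikov et al., 2019; Arjevani et al., 2019; Kovalev and Gasnikov, 2022). Wilson et al. (2019) obtain high-order rates from gradient steps by assuming that higher derivatives are bounded by powers of the gradient norm. We show that teleportation enforces a bound of this kind at most iterations. Our momentum scheme is that of Nesterov et al. (2021) with a teleportation inserted. Its analysis uses the large-step idea of Monteiro and Svaiter.

**Lower Bounds.** Our convex instance starts from the maximum of shifted linear functions of Nemirovski (1994). Smoothed versions were used by Guzmán and Nemirovski (2015), Agarwal and Hazan (2018), and Garg et al. (2021). Dimension-free smoothing by a product kernel appears in Loginov et al. (2026). These constructions hide information from local oracles. The new difficulty here is that (1) searches an entire sub-level set.

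## 2 LEVEL SET TELEPORTATION

Throughout, $f$ is coercive and $C^2$, and norms are Euclidean. Let $f^*=\min f$ and let $w^*$ be a global minimizer nearest to $w_0$. Set $D=\|w_0-w^*\|$ and $\Delta=f(w_0)-f^*>0$. Define
$$
\mathcal S(c)=\{w:f(w)\le c\},\qquad G(c)=\max_{\mathcal S(c)}\|\nabla f\|,\qquad \Lambda(c)=\max_{\mathcal S(c)}\|\nabla^2f\|,
$$
and write $\mathcal S_0=\mathcal S(f(w_0))$. If $f\in C^{p+1}$ for an integer $p\ge1$, put
$$
M_p=\frac1{p!}\max_{w\in\mathcal S_0,\ \|u\|=1}\big|\nabla^{p+1}f(w)[u,\dots,u]\big|,\qquad L=M_1 .
$$
These constants are finite because $\mathcal S_0$ is compact. If $\nabla^pf$ is $L_p$-Lipschitz, then $M_p\le L_p/p!$. For a target accuracy $\epsilon\in(0,\Delta)$, we write
$$
\ell=\log_2(4LD^2/\epsilon).
$$

**Definition 2.1.** Let $\alpha\ge1$. A point $w^+$ is an *$\alpha$-teleport* of $w$ if $f(w^+)\le f(w)$ and
$$
\|\nabla f(w^+)\|\ge\max\{\|\nabla f(w)\|,\ G(f(w))/\alpha\}.
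$$

The case $\alpha=1$ is exact teleportation. A step-size $\eta>0$ is *accepted* at $w$ if it satisfies the Armijo condition
$$
f(w-\eta\nabla f(w))\le f(w)-\tfrac\eta2\|\nabla f(w)\|^2.
$$
Our line-search returns any $\eta$ such that $\eta$ is accepted and $2\eta$ is not. Doubling and halving finds such a step-size, and the largest accepted step-size also qualifies.

> **Algorithm 1: GD with Teleportation and Optional Momentum**
>
> Set $v_0=w_0$ and $A_0=0$. For $k=0,\dots,K-1$:
>
> 1. Without momentum, set $y_k=w_k$. With momentum, let $y_k$ minimize $f$ on the segment $[w_k,v_k]$.
> 2. Let $y_k^+$ be an $\alpha$-teleport of $y_k$. If $\nabla f(y_k^+)=0$, output $y_k^+$.
> 3. Find $\eta_k$ by line-search at $y_k^+$, and set $w_{k+1}=y_k^+-\eta_k\nabla f(y_k^+)$.
> 4. With momentum, let $a_{k+1}>0$ solve $2a_{k+1}^2=\eta_k(A_k+a_{k+1})$. Set $A_{k+1}=A_k+a_{k+1}$ and $v_{k+1}=v_k-a_{k+1}\nabla f(y_k)$.
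>
> Output $w_K$.

Without momentum, this is the method of Mishkin et al. (2025). Note that Step 4 uses the gradient from *before* teleporting and the step-size from *after*. The algorithm stops early only at a global minimizer (Lemma A.1), so we disregard that case.

Write
$$
c_k=f(y_k),\quad \delta_k=c_k-f^*,\quad g_k=\|\nabla f(y_k^+)\|,\quad G_k=G(c_k),\quad \Lambda_k=\Lambda(c_k).
$$
The sequences $c_k$, $G_k$ and $\Lambda_k$ are non-increasing. Our first lemma is an inequality of Landau–Kolmogorov type for nested sub-level sets.

**Lemma 2.2.** If $f\in C^{p+1}$ and $f^*\le c'<c\le f(w_0)$, then
$$
\Lambda(c')\le 2p\,\max\Big\{\frac{G(c)^2}{c-c'},\ M_p^{1/p}G(c)^{1-1/p}\Big\}.
$$

Call iteration $k$ *long* if
$$
\Lambda_k\le 3p\,M_p^{1/p}G_k^{1-1/p}.\tag{2}
$$
At a long iteration, the gradient step travels a distance of order at least $(G_k/M_p)^{1/p}$, as a $p$-th order tensor step would. A single iteration need not be long, since teleportation can land in a sharp, shallow well. However, the potential $\Phi_k=\Lambda_kG_k^2$ shows that such iterations are rare.

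**Lemma 2.3.** If $f\in C^{p+1}$, then at most $17\alpha^2p\,(1+\log_2(\Phi_0/\Phi_{K-1}))$ of the first $K$ iterations are not long.

### 2.1 Convergence for Non-Convex Functions

**Theorem 2.4.** Let $f\in C^{p+1}$ be coercive. Algorithm 1, with or without momentum, satisfies $f(w_K)-f^*\le\epsilon$ whenever
$$
K\ \ge\ 12\alpha^2p^2\Big(\frac{M_pD^{p+1}}{\epsilon}\Big)^{1/p}+51\alpha^2p\,\ell .
$$
Moreover, for $0<\gamma<G(f(w_0))$, it satisfies $G(f(w_K))\le\gamma$ whenever
$$
K\ \ge\ \frac{12\alpha^2p\,M_p^{1/p}\Delta}{\gamma^{(p+1)/p}}+34\alpha^2p\log_2\frac{4L\Delta}{\gamma^2}.
$$

The first bound concerns the global minimum and does not depend on the dimension. It also depends on the initial distance $D$ instead of the diameter of $\mathcal S_0$. The second bound makes *every* gradient in the sub-level set small, at the rate at which a tensor method finds one small gradient.

The proof uses Step 1 only through $f(y_k)\le f(w_k)$. Any number of descent steps may therefore be inserted between teleportations.

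**Corollary 2.5.**

1. If $f$ is a coercive polynomial of degree $p$, then $f(w_K)-f^*\le 4LD^2\,2^{-K/(51\alpha^2p)}$.
2. Suppose $f\in C^\infty$ is coercive and has a non-zero derivative of some positive order at some global minimizer. Then $O(\alpha^2\log(1/\epsilon))$ iterations suffice as $\epsilon\to0$, with a constant depending on $f$ and $w_0$. This covers every coercive real-analytic function.

Part 1 applies to least-squares matrix completion, tensor decomposition and deep linear networks, each with weight decay. Its contraction factor does not depend on the data or the condition number. Part 2 applies to soft-plus networks with weight decay and a squared or cross-entropy loss.

### 2.2 Convergence for Convex Functions

Momentum might seem incompatible with teleportation, since $y_k^+$ can be far from $y_k$. However, the analysis of the momentum scheme depends on $w_{k+1}$ only through its objective value.

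**Theorem 2.6.** Let $f\in C^{p+1}$ be convex and coercive. Algorithm 1 with momentum satisfies $f(w_K)-f^*\le\epsilon$ whenever
$$
K\ \ge\ 34p^2\Big(\frac{\alpha^{p-1}M_pD^{p+1}}{\epsilon}\Big)^{2/(3p+1)}+102\alpha^2p\,\ell .
$$

The same run thus converges as $K^{-2}$, $K^{-7/2}$, $K^{-5}$, and so on, according to the smoothness of $f$.

### 2.3 Teleportation to Approximate KKT Points

Definition 2.1 is a global requirement, while a local solver certifies only an approximate KKT point. That certificate is already enough to improve on Nesterov's rate. Let $R=\max_{w\in\mathcal S_0}\|w-w^*\|$.

**Proposition 2.7.** Let $f$ be convex and coercive with $L_2$-Lipschitz Hessian, where $L_2>0$. In Step 2, require only that $f(y_k^+)\le f(y_k)$, that $g_k\ge\|\nabla f(y_k)\|$, and that for some $\lambda_k\in\mathbb R$,
$$
\|\nabla^2f(y_k^+)\nabla f(y_k^+)-\lambda_k\nabla f(y_k^+)\|\le g_k\sqrt{L_2\epsilon/R}.
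$$
Then Algorithm 1 with momentum satisfies $f(w_K)-f^*\le\epsilon$ whenever
$$
K\ge14\,(L_2RD^2\ell^2/\epsilon)^{1/3}+6\ell .
$$

## 3 LIMITS OF THE TELEPORTATION OPERATOR

We now show that no algorithm makes better use of teleportation. Our model is generous to the algorithm, so that it includes exact line-searches and tensor methods.

A *$(K,q)$-method* is a randomized, measurable procedure that runs for $K$ rounds. In each round it chooses a linear subspace $V\subseteq\mathbb R^d$ of dimension at most $q$. For every $w\in V$, it receives the value and all derivatives of $f$ at $w$, together with the entire solution set of (1). With an inexact oracle, it receives that oracle's $\alpha$-teleport of $w$ in place of the solution set. It finally outputs an arbitrary point $\hat w$. We take $w_0=0$. One iteration of Algorithm 1 uses three rounds with $q=2$.

Below, $\kappa_p>0$ depends only on $p$.

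**Theorem 3.1.** Let $\alpha\ge1$, $K\ge\alpha^2$ and $q\ge1$, and let $d$ be sufficiently large. For every $(K,q)$-method there are a coercive $f\in C^\infty$ and an $\alpha$-teleportation oracle, which is exact when $\alpha<4$, such that with probability at least $1/2$, for all $p\ge1$,
$$
f(\hat w)-f^*\ge\kappa_pM_pD^{p+1}\Big(\frac{\alpha^2}{K}\Big)^p
\quad\text{and}\quad
G(f(\hat w))^{(p+1)/p}\ge\kappa_pM_p^{1/p}\Delta\,\frac{\alpha^2}{K}.
$$

**Theorem 3.2.** Let $K,q\ge1$, and let $d$ be sufficiently large. For every $(K,q)$-method with exact teleportation there is a convex, coercive $f\in C^\infty$ such that with probability at least $1/2$, for all $p\ge1$,
$$
f(\hat w)-f^*\ge\kappa_p\,\frac{M_pD^{p+1}}{K^{(3p+1)/2}}.
$$

These inequalities are invariant under rescaling the arguments and values of $f$, so $M_p$ and $D$ can be prescribed. In both constructions, $LD^2$ is at most $O(K^2)$ times the error bound, so the logarithmic terms in Section 2 are of lower order. For fixed $p$ and up to those terms, the complexity of minimization with exact teleportation is therefore
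$$
\Theta\big((M_pD^{p+1}/\epsilon)^{1/p}\big)\ \text{ in general},\qquad
\Theta\big((M_pD^{p+1}/\epsilon)^{2/(3p+1)}\big)\ \text{ for convex } f .
$$

The non-convex instance hides a sequence of wells in random directions. Deeper wells are less steep, so teleportation reveals them one at a time. The convex instance has an extra coordinate that carries the largest gradient. Its curvature is chosen so that every solution of (1) lies exactly in the span of that coordinate and the first few hidden directions.

The convex construction also determines the rate of the method without momentum.

**Proposition 3.3.** For every $K\ge1$ there is a convex, coercive $f\in C^\infty(\mathbb R^2)$ with the following property. For all $p\ge1$, GD with exact teleportation at every step satisfies $f(w_K)-f^*\ge\kappa_pM_pD^{p+1}/K^p$. This holds for any non-negative step-sizes that keep $f(w_k)$ non-increasing.

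### 3.1 The Cost of Teleporting

Our upper bounds also show that teleportation must be expensive in the worst case. By Corollary 2.5, $O(\alpha^2\ell)$ teleportations minimize any coercive quartic polynomial globally. The same number suffices for a convex quadratic, where deterministic methods need $\Omega(\sqrt{LD^2/\epsilon})$ matrix-vector products in high dimension (Nemirovski, 1992). Hence any deterministic implementation of the oracle from gradients and Hessian-vector products must, on some quadratics, use $\tilde\Omega(\sqrt{LD^2/\epsilon}/\alpha^2)$ of them per iteration. The rates above do not imply faster worst-case first-order methods.

## 4 CONCLUSION

We determined the optimal rates of optimization with a teleportation oracle at every order of smoothness, for both convex and non-convex objectives. A single parameter-free method attains them without Hessian stability. We leave open the sharp dependence on $\alpha$ in the convex case and the optimal rate with KKT points alone. It would also be valuable to find structured models whose symmetries give an $\alpha$-teleport cheaply, since our bounds would then control the total running time.

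## References

Agarwal, N. and Hazan, E. (2018). Lower bounds for higher-order convex optimization. *COLT*.

Arjevani, Y., Shamir, O. and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*.

Armenta, M. et al. (2023). Neural teleportation. *Mathematics*.

Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A. and Toint, Ph. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Carmon, Y. et al. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.

Garg, A., Kothari, R., Netrapalli, P. and Sherif, S. (2021). Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*.

Gasnikov, A. et al. (2019). Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. *COLT*.

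Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.

Kovalev, D. and Gasnikov, A. (2022). The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*.

Loginov, T. et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Mishkin, A., Bietti, A. and Gower, R. M. (2025). Level set teleportation: An optimization perspective. *AISTATS*. arXiv:2403.03362.

Monteiro, R. D. C. and Svaiter, B. F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*.

Nemirovski, A. (1992). Information-based complexity of linear operator equations. *Journal of Complexity*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.

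Nesterov, Y., Gasnikov, A., Guminov, S. and Dvurechensky, P. (2021). Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software*.

Wilson, A. C., Mackey, L. and Wibisono, A. (2019). Accelerating rescaled gradient descent: Fast optimization of smooth functions. *NeurIPS*.

Zhao, B., Dehmamy, N., Walters, R. and Yu, R. (2022). Symmetry teleportation for accelerated optimization. *NeurIPS*.

Zhao, B., Gower, R. M., Walters, R. and Yu, R. (2024). Improving convergence and generalization using parameter symmetries. *ICLR*.

## A LEVEL SET TELEPORTATION: PROOFS

**Lemma A.1.** Let $f^*<c\le f(w_0)$ and $\delta=c-f^*$.

(a) If $\bar w$ is a global minimizer and $f(w)\ge c$, then $G(c)\ge\delta/\|w-\bar w\|$. In particular, $G(c)\ge\delta/D$.

(b) We have $\Lambda(c)>0$, and every $\eta\le1/\Lambda(c)$ is accepted at every point of $\mathcal S(c)$.

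(c) We have $G(c)^2\le2\Lambda(c)\delta$ and $\delta\le2LD^2$.

*Proof.* (a) Follow the segment from $\bar w$ to $w$ until $f$ first equals $c$. This part of the segment lies in $\mathcal S(c)$, and $f$ increases by $\delta$ along it.

(b) Let $w\in\mathcal S(c)$ have $g=\nabla f(w)\ne0$. Such points exist by (a), and acceptance is trivial at all other points. By coercivity, there is a first $t_1>0$ with $f(w-t_1g)=f(w)$. For $t\le t_1$ the segment lies in $\mathcal S(c)$, so
$$
f(w-tg)\le f(w)-t\|g\|^2+\tfrac12\Lambda(c)t^2\|g\|^2 .
$$
Taking $t=t_1$ gives $\Lambda(c)t_1\ge2$. The inequality therefore holds for all $t\le1/\Lambda(c)$, where it implies the Armijo condition.

(c) Applying (b) at a point with gradient norm $G(c)$ gives $f^*\le c-G(c)^2/(2\Lambda(c))$. Together with (a), this gives $\delta^2/D^2\le2L\delta$. ∎

Since $2\eta_k$ is not accepted, part (b) yields
$$
\eta_k>\frac1{2\Lambda_k},\qquad c_k-c_{k+1}\ \ge\ c_k-f(w_{k+1})\ \ge\ \frac{G_k^2}{4\alpha^2\Lambda_k}.\tag{3}
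$$
Here and below we set $c_K=f(w_K)$ and $\delta_K=c_K-f^*$.

**Proof of Lemma 2.2.** For $p=1$, the claim follows from $\Lambda(c')\le M_1$. Let $p\ge2$ and write $G=G(c)>0$. Fix $w\in\mathcal S(c')$ and a unit vector $u$, and put $\varphi(t)=f(w+tu)$.

We have $|\varphi'|\le G$ wherever $\varphi\le c$. Starting from $\varphi(0)\le c'$, the function $\varphi$ therefore stays at most $c$ for $|t|\le(c-c')/G$. Let
$$
r=\min\{(c-c')/G,\ (G/M_p)^{1/p}\},
$$
where the second entry is infinite if $M_p=0$. Let $P$ be the Taylor polynomial of $\varphi'$ at $0$ of degree $p-1$. On $[-r,r]$ we have $|\varphi'-P|\le M_pr^p\le G$, and hence $|P|\le2G$.

Bernstein's inequality states that $|P'(0)|\le(n/r)\max_{[-r,r]}|P|$ for every real polynomial of degree at most $n$ (Borwein and Erdélyi, 1995). Thus $|\varphi''(0)|=|P'(0)|\le2pG/r$. Maximizing over $u$ and $w$ proves the lemma. ∎

**Proof of Lemma 2.3.** Let $m=\lceil16\alpha^2p\rceil\le17\alpha^2p$. Suppose that $k\ge m$ and that $j=k-m$ satisfies $\Phi_j<2\Phi_k$. We show that $k$ is long.

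By (3) and monotonicity, $c_j-c_k\ge mG_k^2/(4\alpha^2\Lambda_j)$. Therefore
$$
\frac{2pG_j^2}{c_j-c_k}\le\frac{8\alpha^2p}{m}\cdot\frac{\Phi_j}{G_k^2}\le\frac{\Phi_j}{2G_k^2}<\Lambda_k .
$$
Lemma 2.2, with $c=c_j$ and $c'=c_k$, now forces $\Lambda_k\le2pM_p^{1/p}G_j^{1-1/p}$. Also
$$
G_j^2=\Phi_j/\Lambda_j<2\Phi_k/\Lambda_k=2G_k^2 .
$$
Since $2\sqrt2<3$, this proves (2).

An iteration that is not long must therefore satisfy $k<m$ or $\Phi_k\le\Phi_{k-m}/2$. Because $\Phi_k$ is non-increasing, the second event occurs at most $\log_2(\Phi_0/\Phi_{K-1})$ times in each residue class modulo $m$. ∎

By Lemma A.1,
$$
\Phi_0\le2L^2\Delta\le4L^3D^2,\qquad \Phi_k\ge\frac{G_k^4}{2\delta_k}\ge\frac{\delta_k^3}{2D^4}.\tag{4}
$$
If $\delta_K>\epsilon$, then $\Phi_0/\Phi_{K-1}\le(2LD^2/\epsilon)^3$. Lemma 2.3 then gives
$$
\delta_K>\epsilon\ \Longrightarrow\ \text{fewer than } 51\alpha^2p\,\ell \text{ iterations are not long.}\tag{5}
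$$
If $M_p=0$, no iteration is long, and the counts of long iterations below are zero. We may thus assume $M_p>0$ when dividing by it.

### A.1 Convergence for Non-Convex Functions: Proofs

**Proof of Theorem 2.4.** At a long iteration, (2), (3) and Lemma A.1(a) give
$$
\delta_k-\delta_{k+1}\ \ge\ \frac{G_k^{1+1/p}}{12\alpha^2pM_p^{1/p}}\ \ge\ \frac{\delta_k^{1+1/p}}{12\alpha^2p\,(M_pD^{p+1})^{1/p}}.\tag{6}
$$
Suppose $\delta_K>\epsilon$. By convexity of $t\mapsto t^{-1/p}$, each long iteration satisfies
$$
\delta_{k+1}^{-1/p}-\delta_k^{-1/p}\ \ge\ \frac{\delta_k-\delta_{k+1}}{p\,\delta_k^{1+1/p}}\ \ge\ \frac1{12\alpha^2p^2(M_pD^{p+1})^{1/p}} .
$$
The sequence $\delta_k^{-1/p}$ is non-decreasing and stays below $\epsilon^{-1/p}$. There are thus at most $12\alpha^2p^2(M_pD^{p+1}/\epsilon)^{1/p}$ long iterations. Adding (5) proves the first claim.

Now suppose $G(c_K)>\gamma$. The first inequality in (6) allows at most $12\alpha^2pM_p^{1/p}\Delta\gamma^{-1-1/p}$ long iterations. By (4), $\Phi_0/\Phi_{K-1}\le(2L\Delta/\gamma^2)^2$. So Lemma 2.3 allows fewer than $34\alpha^2p\log_2(4L\Delta/\gamma^2)$ other iterations. ∎

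**Proof of Corollary 2.5.** Part 1 is Theorem 2.4 with $M_p=0$.

For part 2, let $p+1\ge2$ be the least order of a non-zero derivative at the given minimizer $\bar w$. Then there are a unit vector $u$ and a constant $b>0$ such that $f(\bar w+tu)-f^*\ge bt^{p+1}$ for small $t\ge0$. Lemma A.1(a) gives $G(f^*+\delta)^{1+1/p}\ge b^{1/p}\delta$ for small $\delta$. For the remaining $\delta\le\Delta$ we use $G(f^*+\delta)\ge\delta/D$. Hence there is $b'>0$ with $G(f^*+\delta)^{1+1/p}\ge b'\delta$ on all of $(0,\Delta]$.

By (6), each long iteration multiplies the gap by at most $1-b'/(12\alpha^2pM_p^{1/p})$. The other iterations are counted by (5). Finally, an analytic function whose derivatives all vanish at a point is constant, and so is not coercive. ∎

### A.2 Convergence for Convex Functions: Proofs

**Lemma A.2.** Let $f$ be convex. Suppose $f(y_k^+)\le f(y_k)$ and $g_k\ge\|\nabla f(y_k)\|$ for all $k$. Then Algorithm 1 with momentum satisfies
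$$
2A_K(f(w_K)-f^*)+\sum_{k<K}a_{k+1}^2g_k^2\le D^2 .
$$

*Proof.* The choice of $y_k$ gives $f(y_k)\le f(w_k)$ and $\langle\nabla f(y_k),v_k-y_k\rangle\ge0$. By convexity, $\langle\nabla f(y_k),v_k-w^*\rangle\ge\delta_k$. Hence
$$
\tfrac12\|v_{k+1}-w^*\|^2\le\tfrac12\|v_k-w^*\|^2-a_{k+1}\delta_k+\tfrac12a_{k+1}^2g_k^2 .
$$
The Armijo condition and the identity $\eta_kA_{k+1}=2a_{k+1}^2$ give
$$
A_{k+1}(f(w_{k+1})-f^*)\le A_{k+1}\delta_k-a_{k+1}^2g_k^2\le A_k(f(w_k)-f^*)+a_{k+1}\delta_k-a_{k+1}^2g_k^2 .
$$
Add the two inequalities and sum over $k$. ∎

**Proof of Theorem 2.6.** Suppose $\delta_K>\epsilon$. By (5), at least $K/2$ iterations are long. Put $Z=\alpha D\sqrt K$. Monotonicity of $G_k$, Cauchy–Schwarz and Lemma A.2 give
$$
A_{k+1}G_k\le\sum_{i\le k}a_{i+1}G_i\le\alpha\sum_{i\le k}a_{i+1}g_i\le Z .
$$
Let $b=12pM_p^{1/p}Z^{1-1/p}$. At a long iteration, (2) and (3) imply
$$
a_{k+1}^2=\frac{\eta_kA_{k+1}}2\ge\frac{A_{k+1}}{12pM_p^{1/p}G_k^{1-1/p}}\ge\frac{A_{k+1}^{2-1/p}}{b}.
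$$
By concavity of $t\mapsto t^{1/(2p)}$,
$$
A_{k+1}^{1/(2p)}-A_k^{1/(2p)}\ \ge\ \frac{a_{k+1}}{2p}A_{k+1}^{1/(2p)-1}\ \ge\ \frac1{2p\sqrt b}.
$$
Summing over the long iterations gives
$$
A_K\ge\frac{K^{2p}}{(16p^2b)^p}=\frac{K^{(3p+1)/2}}{(192p^3)^pM_p(\alpha D)^{p-1}} .
$$
We have $(192p^3)^{2p/(3p+1)}\le(192p^3)^{2/3}\le34p^2$, so the assumption on $K$ yields $A_K\ge D^2/\epsilon$. Lemma A.2 then gives $\delta_K\le\epsilon/2$, a contradiction. ∎

### A.3 Teleportation to Approximate KKT Points: Proofs

**Proof of Proposition 2.7.** Suppose $f(w_K)-f^*>\epsilon$. Put $\rho=\sqrt{L_2\epsilon/R}$ and $t_0=\frac1{25}\sqrt{\epsilon/(L_2R)}$.

Fix an iteration and write $y=y_k^+$, $g=g_k$, $u=\nabla f(y)/g$ and $\lambda=\langle u,\nabla^2f(y)u\rangle\ge0$. This choice of $\lambda$ minimizes the residual, so $\|\nabla^2f(y)u-\lambda u\|\le\rho$. The step length $t=\eta_kg$ is at most $2R$, because both endpoints lie in $\mathcal S_0$.

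Since $2\eta_k$ is not accepted, Taylor's theorem gives
$$
-tg<f(y-2tu)-f(y)\le-2tg+2\lambda t^2+\tfrac43L_2t^3 .
$$
Hence there is $s\in[0,2t]$ with $0\le g-\lambda s\le\frac43L_2t^2$. The point $y'=y-su$ satisfies $\|y'-w^*\|\le5R$ and
$$
\|\nabla f(y')\|\le(g-\lambda s)+\rho s+\tfrac12L_2s^2\le4L_2t^2+2\rho t .
$$
Convexity gives $f(y)-f(y')\le2tg$ and $f(y')-f^*\le5R\|\nabla f(y')\|$. The Armijo condition gives $tg\le2(f(y)-f(w_{k+1}))$. Together,
$$
f(y)-f^*\le4\,(f(y)-f(w_{k+1}))+20L_2Rt^2+10\rho Rt .
$$
If $t\le t_0$, the last two terms sum to less than $\epsilon/2$, so the iteration multiplies the gap by at most $7/8$. Since $\Delta\le2LD^2$, there are fewer than $6\ell$ such iterations.

Let $J$ be the set of remaining iterations. We count them as in the analysis of ball oracles by Carmon et al. (2020). Put $r_k=a_{k+1}/A_{k+1}$. For $k\in J$ we have $a_{k+1}g_k=t/(2r_k)\ge t_0/(2r_k)$. Lemma A.2 thus gives $\sum_{k\in J}r_k^{-2}\le4D^2/t_0^2$.

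Also $A_1=\eta_0/2>1/(4L)$ and $A_K<D^2/(2\epsilon)$, so $\sum_kr_k\le1+\ln(A_K/A_1)\le\ell$. By Hölder's inequality,
$$
|J|\le\Big(\sum_{k\in J}r_k^{-2}\Big)^{1/3}\Big(\sum_{k\in J}r_k\Big)^{2/3}\le14\,(L_2RD^2\ell^2/\epsilon)^{1/3}.
$$
Adding the two counts contradicts the assumption on $K$. ∎

## B LIMITS OF THE TELEPORTATION OPERATOR: PROOFS

Both hard instances depend on a uniformly random orthonormal frame $u_1,\dots,u_N$ in $\mathbb R^n\subseteq\mathbb R^d$, with $N\ge2K$. Given $\zeta>0$, call a subspace $V$ *$j$-blind* if $\|P_Vu_i\|\le\zeta$ for all $i>j$, where $P_V$ is the orthogonal projection onto $V$. The next lemma is the standard random-rotation argument.

**Lemma B.1.** Suppose that, for $0\le j\le2K-2$, the oracle's answer on a $j$-blind subspace $V$ is a function of $V$ and $u_1,\dots,u_{j+2}$. If $n\ge N+2(K+1)Nq/\zeta^2$, then the output of any $(K,q)$-method lies in a $2K$-blind subspace with probability at least $1/2$.

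*Proof.* Fix the method's random seed. Simulate the method by answering round $t$ with the given function for $j=2t-2$, extended arbitrarily where it is undefined. Let $V_1,\dots,V_K$ be the simulated queries, and let $V_{K+1}$ be the span of the simulated output.

Then $V_t$ depends only on $u_1,\dots,u_{2t-2}$. Given these vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Hence $\mathbb E\|P_{V_t}u_i\|^2\le q/(n-N)$. By Markov's inequality and a union bound, with probability at least $1/2$ every $V_t$ is $(2t-2)$-blind. On that event, the real and simulated runs coincide by induction. ∎

By averaging, the conclusion also holds for some fixed frame, with the probability taken over the method's seed alone.

### B.1 Non-Convex Functions

**Proof of Theorem 3.1.** Let $n=d$, $N=4K$ and $\zeta=1/2$. Let $H=N$ if $\alpha<4$, and $H=N/\alpha^2$ otherwise. In both cases $1\le H\le64K/\alpha^2$.

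*Construction.* Fix three smooth functions:

- $\beta_0:[0,\infty)\to[0,1]$, with $\beta_0(r)=r$ on $[0,\frac12]$, $\beta_0(1)=1$, and $\beta_0=0$ on $[2,\infty)$. Put $I=\int\beta_0\le2$.
- $\beta_1:\mathbb R\to[0,1]$, supported in $[0,1]$, with $\int\beta_1=\frac12$.
- $W:\mathbb R\to\mathbb R$, with $W=0$ on $(-\infty,0]$, $0\le W'\le1$, and $W'=1$ on $[1,\infty)$.

Define
$$
s_i(r)=\Big(2-\frac iN\Big)\beta_0(r)+\frac iN\,\beta_1\Big(\frac{r-2}{12H}\Big),\qquad
f(w)=W(\|w\|-42H)-\sum_{i=1}^N\int_{\|w-28Hu_i\|}^\infty s_i(r)\,dr .
$$
The $i$-th term of the sum is supported in *well $i$*, the closed ball of radius $14H$ around $28Hu_i$. The wells are disjoint, and the $W$ term vanishes on them. Let $f_j$ be the function with only the first $j$ wells.

Each well is quadratic within distance $\frac12$ of its center. Elsewhere, every term composes a profile with bounded derivatives and a norm that is bounded away from zero. Thus $f\in C^\infty$, and $M_p$ is bounded by a constant depending only on $p$. Moreover, $f$ is coercive, $f(0)=0$ and $\|\nabla f\|\le2$.

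The largest gradient norm in well $i$ is $2-i/N$, and it is attained at distance $1$ from the center. The depth of well $i$ is
$$
\mu_i=(2-i/N)I+6Hi/N,\qquad\text{so that}\qquad\mu_{i+1}-\mu_i\ge4H/N .
$$
We use the same formula for $\mu_0$. It follows that $f^*=-\mu_N$, $\Delta\le8H$ and $D\le28H$.

*Blind subspaces.* If $V$ meets well $i$, then $u_i$ is within $\frac12$ of $V$, so $\|P_Vu_i\|\ge\sqrt3/2$. A $j$-blind subspace therefore misses all wells $i>j$. Hence $f=f_j$ near $V$, and $f\ge-\mu_j$ on $V$. It remains to examine teleportation at a level $c\ge-\mu_j$.

*Case $\alpha<4$.* Here $\mu_{j+1}-\mu_j\ge4$. Points at distance $1$ from the center of well $j+1$ have value at most $-\mu_{j+1}+2I\le c$, so they are feasible. Their gradient norm exceeds every gradient norm of $f$ or $f_{j+1}$ in the wells $i>j+1$. Outside those wells, the two functions agree. So (1) has the same solution set for $f$ and for $f_{j+1}$.

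*Case $\alpha\ge4$.* Let $\bar w_i=(28H-2/\alpha)u_i$. Then $\|\nabla f(\bar w_i)\|\ge2/\alpha\ge G(c)/\alpha$ for every $c$, and
$$
f(\bar w_i)\le-\mu_i+4/\alpha^2\le-\mu_{i-1}.
$$
Let the oracle return the feasible $\bar w_i$ of least index, or its input if that has a larger gradient norm. If no $\bar w_i$ is feasible, it returns an exact solution. This is an $\alpha$-teleportation oracle. At a level $c\ge-\mu_j$, the point $\bar w_{j+1}$ is feasible, so the answer involves only $u_1,\dots,u_{j+1}$.

*Conclusion.* Lemma B.1 applies in both cases. With probability at least $1/2$, we therefore have $f(\hat w)\ge-\mu_{N/2}$. Then $f(\hat w)-f^*\ge2H$. Since $H\ge4$, the steepest points of well $N$ lie in $\mathcal S(f(\hat w))$, so $G(f(\hat w))\ge1$. Both claims now follow from the bounds on $M_p$, $D$, $\Delta$ and $H$. ∎

### B.2 Convex Functions

Fix an even $\chi\in C^\infty(\mathbb R)$ that is positive on $(-1,1)$, zero elsewhere, and satisfies $\int\chi^2=1$. Let $\xi_0,\xi_1,\dots$ be independent with density $\chi^2$. For a vector $b$, define
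$$
\Psi(b)=\mathbb E\max_i(b_i+\xi_i).
$$
This function is smooth, convex and coordinatewise non-decreasing, and $\Psi(b)\ge\max_ib_i$. The partial derivative $\theta_i=\partial_i\Psi(b)$ is the probability that index $i$ attains the maximum.

An index with $b_i\le\max_jb_j-2$ almost surely does not attain the maximum. We call it *inactive*. If the inequality is strict, the index can be deleted without changing $\Psi$ near $b$. If all indices but one are inactive, then $\Psi(b)=\max_ib_i$.

**Lemma B.2.** For each $r\ge0$, the derivative of $\Psi$ of order $r+1$ is bounded by a constant that depends only on $r$, and not on the number of coordinates.

*Proof.* Let $X(b)=\prod_i\chi(b_i)$, so that $\Psi$ is the convolution of the maximum function with $X^2$. The maximum is $1$-Lipschitz. For a unit vector $v$, the product rule and Cauchy–Schwarz therefore give
$$
|\partial_v^{r+1}\Psi|\le\|\partial_v^r(X^2)\|_{L^1}\le\sum_{j=0}^r\binom rj\|\partial_v^jX\|_{L^2}\|\partial_v^{r-j}X\|_{L^2}.
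$$
By Plancherel's theorem, $\|\partial_v^jX\|_{L^2}^2=\mathbb E\langle v,\omega\rangle^{2j}$, where the $\omega_i$ are independent with density $|\hat\chi|^2$. This density is even and has all moments. Khintchine's inequality, followed by Jensen's inequality, gives
$$
\mathbb E\langle v,\omega\rangle^{2j}\le(2j-1)!!\ \mathbb E\Big(\sum_iv_i^2\omega_i^2\Big)^j\le(2j-1)!!\ \mathbb E\,\omega_1^{2j}.
$$
Mixed derivatives are bounded by polarization. ∎

*Construction.* Given $N\ge1$ and $B\ge4$, put $Q=NB^2$ and $\sigma=1/(2NB)$. Fix
$$
0<\tau<\min\{1/(4Q),\ \mathbb P(\xi_1-\xi_0>2-\sigma)\},
$$
which does not depend on $n$. For $w=(x,z)\in\mathbb R^n\times\mathbb R$, let
$$
h(x,z)=2z+\tau z^2+\tfrac\tau2\|x\|^2,\qquad b_i(x)=\langle u_i,x\rangle-5i,
$$
$$
f(x,z)=\Psi\big(h(x,z),\ b_1(x),\dots,b_N(x),\ -B\big).
$$
The first argument has index $0$. The coefficients of $h$ are chosen to give the identity
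$$
\|\nabla h\|^2=4+4\tau h-\tau^2\|x\|^2 .\tag{7}
$$
On a level set of $h$, the gradient is thus largest where $\|x\|$ is smallest.

The function $f$ is smooth, convex and coercive, and $f(0)=0$. At $x=-B\sum_iu_i$ and $z=-B$, all indices except the last are inactive. Hence
$$
f^*=-B,\qquad D\le B\sqrt{N+1}.\tag{8}
$$

Outside the compact set $\Omega=\{h\le\|x\|+2\}$, we have $f=h$. On $\Omega$, identity (7) gives $\|\nabla h\|^2\le8+8\tau\le16$. The vector of arguments of $\Psi$ then has first derivative bounded by $5$, second derivative bounded by $2$, and no higher derivatives. By Lemma B.2 and the chain rule, $M_p$ is bounded by a constant depending only on $p$.

**Lemma B.3.** Let $c\ge2-B$ and $\hat x=-\sum_i(2-c-5i)_+u_i$. Every maximizer $(x,z)$ of $\|\nabla f\|$ over $\mathcal S(c)$ satisfies
$$
\|x\|\le\|\hat x\|,\qquad 1-\theta_0\le\tau,\qquad x\in E:=\operatorname{span}\{u_i:5i<5-c\}.
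$$

*Proof.* Write $x_i=\langle u_i,x\rangle$, and likewise for $\hat x$. Then $|\hat x_i|\le B$ and $\|\hat x\|^2\le Q$.

*Step 1: a comparison point.* By the choice of $\tau$, there is $\hat z$ with $h(\hat x,\hat z)=c$. At $(\hat x,\hat z)$, all other arguments of $\Psi$ are at most $c-2$. So this point is feasible, and its squared gradient norm is
$$
T=4+4\tau c-\tau^2\|\hat x\|^2\ge9/4 .
$$
At a maximizer, we therefore have $\sqrt T\le\|\nabla f\|\le\theta_0\|\nabla h\|+1-\theta_0$. This implies
$$
\|\nabla h\|\ge\sqrt T,\qquad(1-\theta_0)(\|\nabla h\|-1)\le\|\nabla h\|-\sqrt T .\tag{9}
$$
By (7), the first inequality reads $4\tau(c-h)+\tau^2\|x\|^2\le\tau^2\|\hat x\|^2$. Since $h\le f\le c$, we obtain $\|x\|\le\|\hat x\|$ and $h>c-1$.

Identity (7) also gives $\|\nabla h\|^2-T\le\tau^2Q$. The second inequality in (9) then yields $1-\theta_0\le\frac23\tau^2Q\le\tau$.

*Step 2: the maximizer is close to $\hat x$.* Suppose $b_i(x)\ge c-2+\sigma$ for some $i$. Then index $i$ exceeds index $0$ whenever $\xi_i-\xi_0>2-\sigma$. This gives $1-\theta_0>\tau$, a contradiction. Hence $x_i<\hat x_i+\sigma$ whenever $\hat x_i<0$. Using $\|x\|\le\|\hat x\|$,
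$$
\|x-\hat x\|^2\le2\langle\hat x-x,\hat x\rangle=2\sum_i(x_i-\hat x_i)|\hat x_i|\le2\sigma NB=1 .
$$

*Step 3: the maximizer lies in $E$.* If $5i\ge5-c$, then $\hat x_i=0$, so $b_i(x)\le1-5i\le c-4<h-2$. All such indices are inactive.

Let $x'$ be the projection of $x$ onto $E$. Since $\|x'\|\le\|x\|$, there is $z'$ with $h(x',z')=h(x,z)$. The indices with $5i\ge5-c$ are inactive at $(x',z')$ too, and all other arguments of $\Psi$ are unchanged. The two points thus have the same value of $f$ and the same weights $\theta$.

Put $v=\sum_{i=1}^N\theta_iu_i\in E$. Then
$$
\|\nabla f(x,z)\|^2=\theta_0^2\|\nabla h(x,z)\|^2+2\theta_0\tau\langle x,v\rangle+\|v\|^2 .
$$
Moving to $(x',z')$ leaves the last two terms unchanged. By (7), it increases the first term by $\theta_0^2\tau^2\|x-x'\|^2$. Maximality forces $x=x'$. ∎

**Proof of Theorem 3.2.** Take $n=d-1$, $N=2K+2$ and $B=10N$. The set $\Omega$ lies in a ball around the origin whose radius depends only on $\tau$. Let $\zeta$ be the reciprocal of that radius. Let $V$ be $j$-blind, with $j\le2K$.

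At points of $V\cap\Omega$, we have $|\langle u_i,x\rangle|\le1$ for all $i>j$. Hence $b_{j+1}\ge-5j-6$, while $b_i\le-5j-9$ for $i\ge j+2$. Outside $\Omega$, we have $f=h>2$. So the indices $j+2,\dots,N$ can be deleted near $V$, and the derivatives of $f$ on $V$ depend only on $u_1,\dots,u_{j+1}$. Moreover,
$$
f\ge-5j-6\ge2-B\quad\text{on }V.\tag{10}
$$

By (10) and Lemma B.3, the solution set of (1) at any $w\in V$ lies in $\operatorname{span}(u_1,\dots,u_{j+2})\times\mathbb R$. Consider another frame with the same first $j+2$ vectors. An orthogonal map taking one frame to the other carries the solution set at level $f(w)$ to the corresponding solution set for the other frame. That map fixes the span pointwise, so the two sets are equal. The solution set is thus a function of the level and of $u_1,\dots,u_{j+2}$.

Lemma B.1 and (10) now give, with probability at least $1/2$,
$$
f(\hat w)-f^*\ge10N-10K-6\ge5N .
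$$
By (8), $D\le15N^{3/2}$. Therefore $M_pD^{p+1}/K^{(3p+1)/2}$ is at most $N$ times a constant depending only on $p$, which proves the theorem. ∎

**Proof of Proposition 3.3.** Take $n=N=1$, $u_1=1$, $B=14K$ and $w_0=0$. Suppose $c=f(w_k)\in[2-B,0]$. Let $(x,z)$ be the teleported point, and let $(x',z')$ be the result of a gradient step with step-size $\eta\ge0$. With $s=\eta\tau\theta_0$,
$$
x'=(1-s)x-\eta\theta_1,\qquad1+\tau z'=(1-2s)(1+\tau z).
$$
At every point, $(1+\tau z)^2=1+\tau h-\tau^2x^2/2$. By Step 1 of Lemma B.3, this quantity is at least $1/4$ at $(x,z)$. It is at most $1$ at $(x',z')$, where $h\le f\le0$. Hence $|1-2s|\le2$, so $0\le s\le3/2$.

Lemma B.3 also gives $|x|\le-c$ and $\eta\theta_1\le\eta\tau=s/\theta_0\le2$. Therefore
$$
f(w_{k+1})\ge x'-5\ge-|x|-7\ge c-7 .
$$
By induction, $f(w_K)\ge-7K$, so $f(w_K)-f^*\ge7K$. By (8), $D\le20K$, and the claim follows from the bound on $M_p$. ∎
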